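\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{On the Informativity of Data-Guided Regulation:\\ A Proof by Counting Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-Guided Regulation (DGR), due to Talebi, Alemzadeh, Rahimi and Mesbahi, controls a linear system online when only its input matrix is known. Their informativity theorem concerns noiseless dynamics and zero input penalty. It states that if the initial state excites $k_1+k_2$ modes with distinct eigenvalues, $k_1$ in the range of the input matrix and $k_2$ orthogonal to it, then the first $\max\{k_1,k_2\}$ states are linearly independent. We give a short proof of this theorem that needs no formula for the trajectory. A linear dependence at time $d$ produces two $d\times d$ matrices, one with at least $k_1$ distinct eigenvalues and the other with at least $k_2$. We also show that the conclusion can fail if just two further modes, in neither subspace, are excited.
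\end{abstract}

\begin{IEEEkeywords}
Online regulation, data informativity, Krylov subspaces, linear systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{controller} that learns from the trajectory it regulates has two competing tasks. It must keep the state small, and it must let the state visit enough directions to reveal the dynamics. Persistently exciting inputs accomplish the second task for controllable linear systems~\cite{willems}, but they do nothing to restrain an unstable plant. It is therefore useful to know when a regulating feedback produces rich data by itself.

Talebi, Alemzadeh, Rahimi and Mesbahi~\cite{talebi} address this question for their Data-Guided Regulation (DGR) algorithm. They prove three theorems: a trajectory bound, an informativity theorem, and a recursive form of the controller.\footnote{These are Theorems~8, 10 and~15 of~\cite{talebi}. All numbering refers to the third arXiv version.} Our subject is the informativity theorem, which is the principal structural result about the data and the only one of the three with a long proof. That proof expands every state in the excited modes, establishes the form of the coefficients by induction, and rearranges the resulting nested sums into a product of a Vandermonde matrix and a triangular matrix. Rahimi and Mesbahi~\cite[Lemma~9]{rahimi} use the same type of induction for an analogous statement on disturbance dynamics. We are not aware of any other proof.

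The argument given here borrows from the theory of Krylov sequences $x_{t+1}=Ax_t$. When such a sequence becomes linearly dependent, the excited eigenvalues appear in a small matrix. This is the Hessenberg matrix of Arnoldi~\cite{arnoldi} if the sequence is orthogonalized, and the companion matrix of dynamic mode decomposition~\cite{rowley,schmid} if it is not. Examining the moment when the data stop gaining rank is also a familiar step in online experiment design~\cite{vanwaarde,gramlich}, and replacing a rank computation by a left eigenvector is the idea of the Hautus test~\cite{hautus}. The Krylov argument does not apply directly to DGR, since a dependence among its states need not make their span $A$-invariant. Our observation is that the two classical matrices can still be formed, and that each captures one of the two groups of modes.

This note contains the following: (1)~a self-contained proof of the informativity theorem, with its hypotheses and conclusion unchanged; (2)~a family of systems showing that the theorem does not extend to arbitrary excitation, an extension suggested in~\cite{talebi}; and (3)~brief proofs of the other two theorems of~\cite{talebi}, for completeness. For the trajectory bound, whose original proof is already short, we claim no simplification.

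Notation is fixed in \S\ref{sec:prelim}, and \S\ref{sec:setup} derives the closed loop and gives a motivating example. The main proof is in \S\ref{sec:main}, with items (2) and (3) in the remainder of \S\ref{sec:analysis}. We close in \S\ref{sec:conclusion}.

\section{Mathematical Preliminaries}
\label{sec:prelim}

We write $\mathcal{R}(M)$ for the range of a matrix $M$ and $M^\dagger$ for its Moore--Penrose pseudoinverse. For real $M$, the product $MM^\dagger$ is the orthogonal projection onto $\mathcal{R}(M)$, and $(M^\top M)^\dagger M^\top=M^\dagger$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf{1}$, and $\|\cdot\|$ is the Euclidean norm. Eigenvectors may be complex; real subspaces are then identified with their complex spans.

As in~\cite{talebi}, a vector $x_0$ \emph{excites $k$ modes} of $A$ when $k$ is the least number of eigenvectors of $A$ whose span contains $x_0$. These eigenvectors $v_1,\dots,v_k$ are the \emph{excited modes}. By minimality, they are linearly independent and each has a nonzero coefficient in $x_0$. We can therefore scale them so that
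\begin{equation}
x_0=v_1+\dots+v_k. \label{eq:x0}
\end{equation}

\section{Problem Setup}
\label{sec:setup}

The plant is
\[
x_{t+1}=Ax_t+Bu_t,
\]
with $A\in\mathbb{R}^{n\times n}$ unknown and $B\in\mathbb{R}^{n\times m}$ known. Put $\Pi=BB^\dagger$. The pair $(A,B)$ is \emph{regularizable} if all eigenvalues of $(I-\Pi)A$ have modulus less than one.

Given an input penalty $\alpha\ge0$, let $G_\alpha=(\alpha I+B^\top B)^\dagger B^\top$. DGR applies $u_0=0$ and, for $t\ge1$,
\[
u_t=-G_\alpha Y_tX_{t-1}^\dagger x_t,
\]
where
\begin{align*}
X_{t-1}&=\begin{pmatrix}x_0&\cdots&x_{t-1}\end{pmatrix},\\
Y_t&=\begin{pmatrix}x_1-Bu_0&\cdots&x_t-Bu_{t-1}\end{pmatrix}.
\end{align*}

Let $w_t=X_{t-1}X_{t-1}^\dagger x_t$ be the projection of $x_t$ onto the span of the earlier states, with $w_0=0$, and let $z_t=x_t-w_t$. The $z_t$ are the unnormalized Gram--Schmidt vectors of the trajectory. Thus they are mutually orthogonal (some may be zero), and
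\begin{equation}
z_0=x_0,\quad \operatorname{span}\{z_0,\dots,z_t\}=\operatorname{span}\{x_0,\dots,x_t\}. \label{eq:gs}
\end{equation}
Since $Y_t=AX_{t-1}$, the input is $u_t=-G_\alpha Aw_t$, and so
\begin{equation}
x_{t+1}=Ax_t-BG_\alpha Aw_t,\qquad t\ge0. \label{eq:loop}
\end{equation}
For $\alpha=0$ we have $BG_0=\Pi$, and \eqref{eq:loop} becomes\footnote{This is the closed-loop description of~\cite[Lemma~6]{talebi}.}
\begin{equation}
x_{t+1}=\Pi Az_t+(I-\Pi)Ax_t. \label{eq:split}
\end{equation}

Without feedback, $k$ excited modes with distinct eigenvalues give $k$ independent states. Feedback can destroy this property.

\begin{example}
\label{ex:sharp}
Take $\alpha=0$, $A=\operatorname{diag}(1,-\tfrac14,\tfrac12,-\tfrac12)$, $B=(e_1\ \ e_2)$ and $x_0=(\sqrt{10},1,1,1)^\top$. Four modes are excited, two in $\mathcal{R}(B)$ and two in $\mathcal{R}(B)^\perp$. Since $x_0^\top Ax_0=\tfrac34\|x_0\|^2$, we have $w_1=\tfrac34x_0$, and
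\[
x_2=\big(A^2-\tfrac34\Pi A\big)x_0=\tfrac14x_0.
\]
The first three states are thus dependent, although their span is not $A$-invariant. In particular, the bound $\max\{k_1,k_2\}$ below cannot be increased when $k_1=k_2=2$.
\end{example}

\section{Analysis of DGR}
\label{sec:analysis}

\subsection{Informativity of the Trajectory}
\label{sec:main}

Equation~\eqref{eq:split} says that the part of the next state in $\mathcal{R}(B)$ is driven by $z_t$, and the orthogonal part by $x_t$. This suggests expressing the data once in terms of the $z_t$ and once in terms of the $x_t$.

\begin{theorem}[{\cite[Theorem~10]{talebi}}]
\label{thm:main}
Suppose that $x_0$ excites $k_1+k_2$ modes of $A$ with distinct eigenvalues, of which $k_1$ lie in $\mathcal{R}(B)$ and $k_2$ lie in $\mathcal{R}(B)^\perp$. Under DGR with $\alpha=0$, the states $x_0,\dots,x_{r-1}$ are linearly independent for every $r\le\max\{k_1,k_2\}$.
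\end{theorem}

\begin{proof}
Write $x_0$ as in \eqref{eq:x0}, with $Av_i=\lambda_iv_i$. As $\Pi v_i$ is either $v_i$ or $0$, both $A$ and $\Pi$ act diagonally on $V=\operatorname{span}\{v_i\}$. By \eqref{eq:gs} and \eqref{eq:split}, all $x_t$ and $z_t$ therefore remain in $V$. Choose row vectors $f_i$ with $f_iv_j=\delta_{ij}$, so that $f_i$ reads off the $i$th coordinate on $V$. The $i$th coordinate of \eqref{eq:split} is
\begin{equation}
f_ix_{t+1}=
\begin{cases}
\lambda_i\,f_iz_t, & v_i\in\mathcal{R}(B),\\
\lambda_i\,f_ix_t, & v_i\in\mathcal{R}(B)^\perp.
\end{cases}
\label{eq:coord}
\end{equation}

Suppose that $x_0,\dots,x_{r-1}$ are dependent. As $x_0\ne0$, some $x_d$ with $1\le d<r$ is a combination of its predecessors. By \eqref{eq:gs}, the matrices $X=(x_0\ \cdots\ x_{d-1})$ and $Z=(z_0\ \cdots\ z_{d-1})$ have the same range, and this range contains $x_1,\dots,x_d$. Hence there are $d\times d$ matrices $H$ and $C$ with
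\begin{equation}
ZH=\begin{pmatrix}x_1&\cdots&x_d\end{pmatrix}=XC. \label{eq:factor}
\end{equation}
Multiplying on the left by $f_i$ and using \eqref{eq:coord} gives
\begin{align*}
(f_iZ)H&=\lambda_i(f_iZ) &&\text{if } v_i\in\mathcal{R}(B),\\
(f_iX)C&=\lambda_i(f_iX) &&\text{if } v_i\in\mathcal{R}(B)^\perp.
\end{align*}
The rows $f_iZ$ and $f_iX$ are nonzero, because both begin with $f_ix_0=1$. So $H$ has at least $k_1$ distinct eigenvalues and $C$ has at least $k_2$. It follows that $\max\{k_1,k_2\}\le d<r$, a contradiction.
\end{proof}

\begin{remark}
The proof looks at a single step of the dynamics and uses only the sizes of $H$ and $C$, never their entries. This is why the coefficient induction, the rearrangement of sums and the Vandermonde matrix of~\cite{talebi} are not needed. The argument also locates the excited eigenvalues. Under the hypotheses of Theorem~\ref{thm:main}, at any time $d$ when $x_d$ depends on its predecessors, each of them is an eigenvalue of $H$ or of $C$. Both matrices can be computed from the measured states by \eqref{eq:factor}.
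\end{remark}

\subsection{Failure under Arbitrary Excitation}

In the discussion following the theorem in~\cite{talebi}, it is suggested that the result should hold however the modes are excited. The next proposition shows that some restriction is needed. Two additional modes can reduce the rank of the whole trajectory to two, however many excited modes lie in $\mathcal{R}(B)$.

\begin{proposition}
\label{prop:counter}
For every $k\ge1$ there are a regularizable pair $(A,B)$ with $n=k+2$ and an initial state $x_0$ with the following properties. The state $x_0$ excites $k+2$ modes with distinct eigenvalues, $k$ of these modes lie in $\mathcal{R}(B)$, and DGR with $\alpha=0$ gives $x_t=0$ for all $t\ge2$.
\end{proposition}

\begin{proof}
Let $D=\operatorname{diag}(1,\dots,k)$, $B=(e_1\ \cdots\ e_{k+1})$, $x_0=e_{k+1}$, and
\[
A=\begin{pmatrix}
D&\mathbf{1}&-D\mathbf{1}\\
0&1/2&0\\
0&1&-1/2
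\end{pmatrix}.
\]
Only the last row of $(I-\Pi)A$ is nonzero, so its spectral radius is $1/2$ and the pair is regularizable.

The eigenvalues of $A$ are $1,\dots,k$ and $\pm1/2$. The first $k$ have eigenvectors $e_1,\dots,e_k\in\mathcal{R}(B)$. Left eigenvectors for $j\in\{1,\dots,k\}$, for $1/2$ and for $-1/2$ are, in block form,
\[
\Big(e_j^\top,\ \tfrac{2}{4j^2-1},\ -\tfrac{2j}{2j+1}\Big),\qquad (0,1,0),\qquad (0,-1,1).
\]
None of them annihilates $x_0$, so every mode is excited.

Finally, $x_1=(\mathbf{1}^\top,\tfrac12,1)^\top$ and $z_1=(\mathbf{1}^\top,0,1)^\top$. Then $Az_1=-\tfrac12e_{k+2}$ is orthogonal to $\mathcal{R}(B)$, while the last entry of $Ax_1$ is zero. Both terms of \eqref{eq:split} vanish at $t=1$. Hence $x_2=0$, and all later states are zero as well.
\end{proof}

\subsection{State Bounds and Recursive Implementation}

The other two theorems of~\cite{talebi} also follow from \S\ref{sec:setup}, for any $\alpha\ge0$. Put $\widetilde A=(I-\Pi)A$, $\widetilde B=\Pi A$ and $\Delta_\alpha=(\Pi-BG_\alpha)A$. Write $\bar y=y/\|y\|$ for $y\ne0$, and $\bar y=0$ otherwise.

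\begin{theorem}[{\cite[Theorem~8]{talebi}}]
For $1\le s\le t$ let $a_t=\|\widetilde A^tA\bar z_0\|$ and
\[
b_{t,s}=\big(\|\widetilde A^{t-s}\widetilde B\bar z_s\|^2+\|\widetilde A^{t-s}\Delta_\alpha\bar w_s\|^2\big)^{1/2}.
\]
Define $L_1=\|A\bar z_0\|$ and $L_{t+1}=a_t+\sum_{s=1}^tb_{t,s}L_s$. Then the DGR trajectory obeys $\|x_t\|\le L_t\|x_0\|$ for all $t\ge1$.
\end{theorem}

\begin{proof}
We follow~\cite{talebi}. Equation~\eqref{eq:loop} reads $x_{t+1}=\widetilde Ax_t+\widetilde Bz_t+\Delta_\alpha w_t$. Iterating from $x_1=Ax_0$ gives
\[
x_{t+1}=\widetilde A^tAx_0+\sum_{s=1}^t\widetilde A^{t-s}\big(\widetilde Bz_s+\Delta_\alpha w_s\big).
\]
Since $\|z_s\|^2+\|w_s\|^2=\|x_s\|^2$, the triangle and Cauchy--Schwarz inequalities bound the norm of the $s$th summand by $b_{t,s}\|x_s\|$. Induction on $t$ gives the claim.
\end{proof}

The recursive form of DGR is derived in~\cite{talebi} from Meyer's update formulas for the pseudoinverse~\cite{meyer}. Orthogonality of the $z_t$ suffices.

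\begin{theorem}[{\cite[Theorem~15]{talebi}}]
Let $P_t=X_tX_t^\dagger$ and $Q_t=Y_{t+1}X_t^\dagger$. For $t\ge1$ we have $z_t=(I-P_{t-1})x_t$ and
\begin{align*}
P_t&=P_{t-1}+z_tz_t^\dagger,\\
Q_t&=Q_{t-1}+(x_{t+1}-Bu_t-Q_{t-1}x_t)z_t^\dagger.
\end{align*}
\end{theorem}

\begin{proof}
The formula for $z_t$ is its definition. The space $\mathcal{R}(X_t)$ is the orthogonal sum of $\mathcal{R}(X_{t-1})$ and $\operatorname{span}\{z_t\}$, which gives the formula for $P_t$. Multiply it on the left by $A$, and use $Q_t=AP_t$ and $Az_t=x_{t+1}-Bu_t-Q_{t-1}x_t$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The informativity theorem for DGR reduces to the fact that a $d\times d$ matrix has at most $d$ eigenvalues, applied once to the states and once to their Gram--Schmidt vectors. The proof relies on every excited mode lying in $\mathcal{R}(B)$ or $\mathcal{R}(B)^\perp$, and Proposition~\ref{prop:counter} shows that this hypothesis cannot simply be dropped. The initial state in that proposition is specially chosen, so it does not rule out a guarantee for generic initial states. We have not addressed that question, nor informativity with a positive input penalty or with noise.

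\end{document}
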